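# The complexity of solving regularised linear least-squares problems by shifted solves

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how often the shifted normal equations must be solved when the system $Ax=b$ is regularised by a trust region or by a term $\|x\|^p$. An iteration comprises $s$ solves with one non-negative shift and a bounded number of products with $A$ and $A^T$. Arithmetic is exact, and other work is not counted. We give a method for the relevant secular equations that converges monotonically from any positive underestimate of the root, with R-order at least $\rho=s+\sqrt{s^2+1}$. If the nonzero singular values of $A$ lie in a known interval $[1,\kappa]$, $\kappa\ge2$, relative accuracy $\epsilon\le\frac12$ can be attained in $\log_2\log_2\kappa+\log_\rho\log_2(1/\epsilon)+10$ iterations. For the trust-region and regularised $\ell_2$-norm problems, and for large enough $\kappa$ and $1/\epsilon$, no deterministic method that accesses $A$ only in this way improves on this worst-case bound by more than an additive constant. For the regularised least-squares problem with $p>2$, our upper and lower bounds also differ in the base of the first logarithm.

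**Keywords** Linear least-squares · Trust-region · Regularisation · Secular equation · Optimal complexity

**Mathematics Subject Classification** 65F22 · 65H05 · 65K05 · 65Y20

## 1 Introduction

### 1.1 Motivation

Suppose that $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ satisfy $A^Tb\ne0$. Several popular regularisations of $Ax=b$ have solutions on the curve

$$x(\lambda)=(A^TA+\lambda I)^{+}A^Tb,\qquad\lambda\ge0,$$

at a shift $\lambda_*$ determined by a scalar "secular" equation. Every trial shift calls for a new linear system, and so we would like to try as few as possible.

Cartis, Gould and Toint [5, Theorems 2.5, 3.2 and 4.2] study three such regularisations, building on [12, 14]. They show that the Newton and secant methods, applied to suitable forms of the secular equations, converge monotonically from the left of the root. The rate is globally Q-linear, with a factor that depends on the data, and ultimately superlinear.

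Stronger results are known of two kinds. Gould, Robinson and Thorne [7] raise the order of convergence for trust-region and regularised quadratic problems by using Taylor approximations. In such a scheme $s$ solves per shift support order $2s-1$, or $2s$ with an extra triangular solve. Ye [18] combines binary search with Newton's method to obtain an $O(\log\log(R/\epsilon))$ iteration bound for the trust-region problem, where $R$ bounds the root. A bisection bound for cubic regularisation that is doubly logarithmic in the conditioning appears in [17, Proposition C.1].

Lower bounds are available for methods restricted to matrix-vector products [4], but we know of none for methods that may solve shifted systems. Our purpose is to give a faster monotone iteration for all three problems in [5], and to show how little room for improvement then remains.

### 1.2 The problem

With $\|\cdot\|$ the Euclidean norm and $\Delta,\sigma>0$, we consider the trust-region problem

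$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \|Ax-b\|\quad\text{subject to}\quad\|x\|\le\Delta,\tag{1.1}$$

the regularised least-squares problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \tfrac12\|Ax-b\|^2+\frac\sigma p\|x\|^p,\qquad p>2,\tag{1.2}$$

and the regularised $\ell_2$-norm problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \|Ax-b\|+\frac\sigma p\|x\|^p,\qquad p\ge2.\tag{1.3}$$

Let $x_*$ be the solution of least norm. We call $x$ an *$\epsilon$-solution* if

$$\|x-x_*\|\le\epsilon\|x_*\|\quad\text{and}\quad\|A(x-x_*)\|\le\epsilon\|Ax_*-b\|.\tag{1.4}$$

A *method* is a deterministic procedure that knows all of the data except $A$. In one *iteration* it names a shift $\lambda\ge0$, and then requests

- at most $s$ *solves*, that is, applications of $(A^TA+\lambda I)^+$ or $(AA^T+\lambda I)^+$, and
- at most $r$ *products* with $A$ or $A^T$.

The requests may come in any order and involve arbitrary, adaptively chosen vectors. All other computation, including the solution of explicit scalar equations, is exact and free.

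Let $\mathcal N(\kappa,\epsilon)$ be the least number of iterations in which some method finds an $\epsilon$-solution of every instance, of any dimensions, whose nonzero singular values lie in $[1,\kappa]$. Any other known positive interval may be scaled to this one. Define

$$\rho=s+\sqrt{s^2+1}\qquad\text{and}\qquad\gamma=\begin{cases}0&\text{for (1.1) and (1.3)},\\ 2/(p-2)&\text{for (1.2)}.\end{cases}$$

**Theorem 1.1** *Let $s\ge1$ and $r\ge2$, and consider any one of (1.1)–(1.3).*

(i) *If $\kappa\ge2$ and $0<\epsilon\le\frac12$, then*
$$\mathcal N(\kappa,\epsilon)\le\log_{2+\gamma}\log_2\kappa+\log_\rho\log_2(1/\epsilon)+10.$$

(ii) *There is a constant $C$, depending only on $s$, $r$ and $p$, such that if $\kappa\ge C$ and $0<\epsilon\le1/C$, then*
$$\mathcal N(\kappa,\epsilon)\ge\log_{2+6\gamma}\log_2\kappa+\log_\rho\log_2(1/\epsilon)-C.$$

For (1.1) and (1.3) this determines $\mathcal N$ to within an additive constant, and for all three problems it identifies the best base in the accuracy term. One solve per iteration gives $\rho=1+\sqrt2$, although a Newton step requires more work. Two solves give $\rho=2+\sqrt5$.

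### 1.3 Organisation

Section 2 describes the method, proves part (i), and shows that Newton's method satisfies no such bound. Part (ii) is the subject of Sect. 3, with one construction deferred to Appendix A. Limitations and open questions are discussed in Sect. 4.

## 2 Solving the regularised problems

### 2.1 Solution characteristics

Let $\mu$ be the spectral measure of $AA^T$ at $b$, so that $b^Tf(AA^T)b=\int f\,d\mu$, and let $\delta_z$ denote the unit mass at $z$. Set $\mu_1=t\mu$, $\mu_2=\mu$, $\mu_3=\delta_0$ and

$$S_k(\lambda)=\int\frac{d\mu_k(t)}{t+\lambda},\qquad u_k(\lambda)=-S_k'(\lambda)\qquad(\lambda>0).$$

The singular-value decomposition gives

$$S_1=b^TAx(\lambda),\qquad S_2=(\|b\|^2-S_1)/\lambda,\qquad S_3=1/\lambda,\tag{2.1}$$

and

$$u_1=\|x(\lambda)\|^2,\qquad u_2=\|Ax(\lambda)-b\|^2/\lambda^2,\qquad u_3=1/\lambda^2.$$

The secular equations [5, (2.2), (3.1) and (4.3)] thus share the form

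$$\phi(\lambda)\overset{\rm def}{=}\prod_ku_k(\lambda)^{\alpha_k}=c,\tag{2.2}$$

where factors with $\alpha_k=0$ are omitted and the parameters are as follows.

| Problem | $(\alpha_1,\alpha_2,\alpha_3)$ | $c$ |
|---|---|---|
| (1.1) | $(1,0,0)$ | $\Delta^2$ |
| (1.2) | $(p-2,0,1)$ | $\sigma^{-2}$ |
| (1.3) | $(p-2,1,0)$ | $\sigma^{-2}$ |

The function $\phi$ decreases strictly to zero. If (2.2) has a positive root $\lambda_*$, then $x_*=x(\lambda_*)$, and otherwise $x_*=x(0)$ [5, Sects. 2.1, 3.1 and 4.1].

Given $x^{[0]}=A^Tb$, we can use $s$ solves to find $x^{[i]}=(A^TA+\lambda I)^{-i}x^{[0]}$ for $i\le s$. Since

$$S_1^{(l)}(\lambda)=(-1)^l\,l!\,(x^{[i]})^Tx^{[i']}\quad\text{whenever }i+i'=l+1,$$

it follows from (2.1) that one iteration provides each $S_k$ and its first $2s-1$ derivatives.

### 2.2 The secular equation and its solution

We interpolate the $S_k$ rather than the $u_k$, and we retain the data from every earlier shift. Both devices have precedents. Models of the Tikhonov value function $\|b\|^2-S_1$ are used for parameter choice in [8, 11]. The number $\rho$ is the limiting local order of interpolatory line searches as their memory grows [2, 16], and order $1+\sqrt2$ also occurs in subspace methods for eigenvalue optimization [10]. As in [6, 7], we exploit the sign of the approximation error. The additional property we need is an error bound whose constants do not depend on the data.

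Given $0<\lambda_0<\dots<\lambda_j<\lambda_*$, let

$$\omega(\lambda)=(\lambda-\lambda_0)\prod_{i=0}^j(\lambda-\lambda_i)^{2s}.$$

Let $\hat S_k$ be the polynomial of degree less than $\deg\omega$ that interpolates $S_k$ at the zeros of $\omega$, counted with multiplicity, and put $\hat u_k=-\hat S_k'$. The extra condition at $\lambda_0$ costs one more solve, and makes $\deg\omega$ odd. We take $\lambda_{j+1}$ to be the smallest root to the right of $\lambda_j$ of

$$\prod_k\max(\hat u_k(\lambda),0)^{\alpha_k}=c.\tag{2.3}$$

**Lemma 2.1** *For $\lambda\ge\lambda_j$,*

$$0\le u_k(\lambda)-\hat u_k(\lambda)\le\frac{\lambda_0^2\,\omega'(\lambda)}{|\omega(0)|}\int\frac{d\mu_k(t)}{(t+\lambda_0)^3}.$$

*Proof* For $t\ge0$, the interpolant of $1/(t+\lambda)$ is $[1-\omega(\lambda)/\omega(-t)]/(t+\lambda)$, and $\omega(-t)<0$. Hence

$$u_k(\lambda)-\hat u_k(\lambda)=\int\frac1{|\omega(-t)|}\,\frac{\partial}{\partial\lambda}\left(\frac{\omega(\lambda)}{t+\lambda}\right)d\mu_k(t).$$

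The derivative is non-negative, because $(\lambda-\lambda_0)/(t+\lambda)$ and the remaining factors of $\omega$ are non-negative and increasing on $[\lambda_j,\infty)$. It is also at most $\omega'(\lambda)/(t+\lambda_0)$. The result follows since $|\omega(-t)|\ge|\omega(0)|(1+t/\lambda_0)^2$. □

Here and in Sect. 3 we need the identity

$$(2s-1)\rho^l+2s\sum_{i=0}^{l-1}\rho^i=\rho^{l+1}-1-1/\rho\qquad(l\ge0),\tag{2.4}$$

which follows by induction from $\rho^2=2s\rho+1$.

**Theorem 2.2** *Suppose that (2.2) has a positive root $\lambda_*$, and let $\lambda_0\in(0,\lambda_*)$. Then the iterates (2.3) are well defined. Unless they reach $\lambda_*$ in finitely many steps, they increase monotonically to it, globally Q-linearly, ultimately Q-superlinearly, and with R-order at least $\rho$. If $\lambda_*\le\frac98\lambda_0$, then*

$$e_j\overset{\rm def}{=}\lambda_*/\lambda_j-1\le\tfrac14\,2^{-\rho^j}\quad\text{for all }j\ge0.\tag{2.5}$$

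*Proof* The left side of (2.3) equals $\phi(\lambda_j)>c$ at $\lambda_j$, and is at most $c$ at $\lambda_*$ by Lemma 2.1. Thus $\lambda_{j+1}\in(\lambda_j,\lambda_*]$.

Comparing (2.2) with (2.3), we see that $\hat u_k(\lambda_{j+1})\le u_k(\lambda_*)$ for some $k$. For this $k$, convexity of $u_k$ gives

$$2(\lambda_*-\lambda_{j+1})\int\frac{d\mu_k}{(t+\lambda_*)^3}\le u_k(\lambda_{j+1})-u_k(\lambda_*)\le u_k(\lambda_{j+1})-\hat u_k(\lambda_{j+1}).$$

As $t+\lambda_*\le(1+e_0)(t+\lambda_0)$, Lemma 2.1 implies that

$$\lambda_*-\lambda_{j+1}\le\tfrac12(1+e_0)^3\lambda_0^2\,\omega'(\lambda_{j+1})/|\omega(0)|.$$

For any $\bar\lambda\ge\lambda_{j+1}$ we have $\omega'(\lambda_{j+1})\le\omega'(\bar\lambda)\le3s(j+1)\omega(\bar\lambda)/(\bar\lambda-\lambda_j)$. Writing $\bar e_i=\bar\lambda/\lambda_i-1$ and using $\lambda_0^2\le\lambda_j\lambda_{j+1}$, we obtain

$$e_{j+1}\le\tfrac32s(j+1)(1+e_0)^3\,\bar e_0\,\bar e_j^{\,2s-1}\prod_{i<j}\bar e_i^{\,2s}.\tag{2.6}$$

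If the sequence is infinite, take $\bar\lambda$ to be its limit. Then $\bar e_i\to0$, so the right side of (2.6) tends to zero and $\bar\lambda=\lambda_*$. From now on we use (2.6) with $\bar e_i=e_i$. It shows that the ratios $(\lambda_*-\lambda_{j+1})/(\lambda_*-\lambda_j)$ tend to zero. Each is less than one, and hence so is their supremum.

Now let $\Gamma_j=\frac32(j+1)(1+e_0)^3e_0\prod_{i<j}e_i^{2s}$, and suppose that

$$e_j\le\tfrac18\quad\text{and}\quad\Gamma_j\le\tfrac13.\tag{2.7}$$

We claim that $e_{j+l}\le\frac142^{-\rho^l}$ for all $l\ge0$. This is true for $l=0$. Suppose that it holds up to $l$, and put $M=s(l+1)$. Then (2.4), (2.6) and $j+l+1\le(j+1)(l+1)$ give

$$e_{j+l+1}\le\Gamma_jM\,4^{1-2M}\,2^{1+1/\rho}\,2^{-\rho^{l+1}}\le\tfrac14\,2^{-\rho^{l+1}},$$

since $M4^{1-2M}\le\frac14$ and $2^{1+1/\rho}<3$. Finally, (2.7) holds for all large $j$, which gives the R-order. It holds for $j=0$ when $e_0\le\frac18$, which gives (2.5). □

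### 2.3 Starting the iteration and recovering the solution

We find $\lambda_0$ by bisection on a logarithmic scale, as in [12, 18]. For (1.2) we accelerate this using bounds on the slope, in the manner of [15].

**Lemma 2.3** *Suppose that the nonzero singular values of $A$ lie in $[1,\kappa]$, where $\kappa\ge2$. Then $\log_{2+\gamma}\log_2\kappa+7$ iterations suffice either to find $x(0)$ and verify that it is $x_*$, or to find $\lambda_0>0$ with $\lambda_0\le\lambda_*\le\frac98\lambda_0$.*

*Proof* Let $\underline\phi$ be obtained from $\phi$ by replacing $u_k$ with

$$\underline u_k(\lambda)=\frac{\mu_k(\{0\})}{\lambda^2}+\frac1{(1+\lambda)^2}\int_{t\ge1}\frac{d\mu_k}{t^2}.$$

Two solves with shift zero determine $\underline\phi$. Indeed, $\mu_1(\{0\})=0$ and $\mu_2(\{0\})=\|b\|^2-b^TAx(0)$, while the integrals for $k=1,2$ are $\|x(0)\|^2$ and $x(0)^T(A^TA)^+x(0)$.

For $t\in[1,\kappa^2]$ we have $t+\lambda\le t(1+\lambda)\le t+\kappa^2\lambda$, and so

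$$\phi(\kappa^2\lambda)\le\underline\phi(\lambda)\le\phi(\lambda).$$

Hence (2.2) has a positive root if and only if $\underline\phi(\underline\lambda)=c$ for some $\underline\lambda>0$, in which case $\underline\lambda\le\lambda_*\le\kappa^2\underline\lambda$.

This confines $\ln\lambda_*$ to an interval of width $2\ln\kappa$. Evaluating $\phi$ at the midpoint costs one solve and halves the width.

For (1.2), the function $G=\frac12\ln(\phi/c)$ has slope in $[1-p,-1]$ with respect to $\ln\lambda$. If the current width is $2\ell$, the distance from the midpoint to $\ln\lambda_*$ therefore lies between $|G|/(p-1)$ and $\min(|G|,\ell)$, on a known side. The new width is at most $\ell(p-2)/(p-1)=2\ell/(2+\gamma)$.

In every case the width falls to $\ln\frac98$ within $\lceil\log_{2+\gamma}(12\log_2\kappa)\rceil\le\log_{2+\gamma}\log_2\kappa+5$ evaluations. □

*Proof of Theorem 1.1(i)* Apply Lemma 2.3, and suppose that $\lambda_*>0$. Let $j=\lceil\log_\rho\log_2(1/\epsilon)\rceil$. We find $\lambda_j$ in at most $j+1$ further iterations, stopping early if we encounter the root. By (2.5), $\lambda=(1+\epsilon)\lambda_j$ lies in $[\lambda_*,(1+\epsilon)\lambda_*]$. One last iteration gives $x=x(\lambda)$, which is feasible in the case of (1.1). Since $\lambda_*x_*=A^T(b-Ax_*)$,

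$$x-x_*=(\lambda_*-\lambda)(A^TA+\lambda I)^{-1}x_*$$

and

$$A(x-x_*)=\frac{\lambda_*-\lambda}{\lambda_*}A(A^TA+\lambda I)^{-1}A^T(b-Ax_*).$$

These imply (1.4), and adding the counts gives the result. □

### 2.4 Comparison with Newton's method

The iteration of [5, Theorem 2.5] may need of order $\log\kappa/\log\log\kappa$ steps even for low accuracy. Thus Theorem 1.1(i) could not have come from a sharper analysis of that iteration.

**Theorem 2.4** *Let $L\ge2$ be an integer and $\kappa=2^{L/2}$. There is an instance of (1.1), with singular values in $[1,\kappa]$, for which Newton's method applied to $\|x(\lambda)\|^\alpha=\Delta^\alpha$, with any nonzero $\alpha\ge-1$ and any $\lambda_0\in(0,3]$, takes at least $(L-3)/\log_2(49L)$ steps before $x(\lambda_j)$ is a $\frac14$-solution.*

*Proof* Take $A=\operatorname{diag}(2^{i/2})_{i=0}^L$ and $\Delta=\frac14$. Choose $b$ so that $x_i(0)^2=1/(2L)$ for $i<L$ and $x_L(0)^2=\frac12$. Then $\|x(\lambda)\|\le1$, and $\lambda_*>2^L$ because $\|x(2^L)\|^2\ge\frac18$.

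Let $\lambda\le2^L$ and $\bar\lambda=\max(1,\lambda)$. Some eigenvalue $t$ of $A^TA$ lies in $[\bar\lambda,2\bar\lambda]$, so that

$$-\tfrac12u_1'(\lambda)\ge\frac{t^2}{2L(t+\bar\lambda)^3}\ge\frac1{16L\bar\lambda}.$$

The Newton correction is largest when $\alpha=-1$ [5, Sect. 2.3.3], and then equals $2u_1(\sqrt{u_1}/\Delta-1)/|u_1'|\le48L\bar\lambda$. Hence $\lambda_j\le3(49L)^j$ up to and including the first iterate beyond $2^{L-1}$. But if $\lambda\le2^{L-1}$, the last components of $x(\lambda)$ and $x_*$ differ by at least $(\frac23-\frac12)/\sqrt2>\frac14\Delta$. □

## 3 Bounding the cost of any method

We now construct a hard instance while the method runs. Adversary arguments of this kind are classical, both for root finding with general smooth functions [3] and for matrix-vector products [4, 13]. Here the replies are vectors obtained from shifted solves, and the only perturbations open to us are those that keep a spectral measure positive.

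Throughout, $C$ denotes constants that depend only on $s$, $r$ and $p$, and $\|\zeta\|$ is the total variation of a signed measure $\zeta$.

### 3.1 Reduction to moments

Let $d=2(s+r)+1$. For a list $\Lambda=(\lambda_1,\dots,\lambda_j)$ of non-negative shifts, define

$$\Phi(\Lambda)=\Big\{P(t)\Big/\prod_{i=1}^j(t+\lambda_i)^{2s}:\ P\text{ a polynomial},\ \deg P\le jd\Big\}.$$

These spaces grow as shifts are appended. They contain $1$, and also $t$ if $j\ge1$. We say that a signed measure is *invisible to* $\Lambda$ if it annihilates $\Phi(\Lambda)$. For the empty list this means that it has zero mass. For a positive measure $\nu$, let

$$\chi_\nu(\lambda)=\int\frac{t^2\,d\nu}{(t+\lambda)^2},\qquad\psi_\nu(\lambda)=\int\frac{t^3\,d\nu}{(t+\lambda)^2}.$$

**Lemma 3.1** *Consider a method that is given $v\in\mathbb R^n$ and performs $k$ iterations, the first with $\lambda_1=0$, on an unknown square matrix $B$ of order $n=2k(s+r)+3$. Suppose that, once $\lambda_j$ has been named, we select a finite positive measure $\nu_j$ with infinite support in $[1,\kappa^2]$, and that $\nu_j-\nu_{j-1}$ is invisible to $(\lambda_1,\dots,\lambda_{j-1})$ for $j\ge2$.*

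*Then $v$ and the replies may be chosen so that the following holds. For any $y\in\mathbb R^n$ and $\lambda_*>0$ there is a matrix $B$, with singular values in $[1,\kappa]$ and consistent with every reply, for which $y_*=(B^TB+\lambda_*I)^{-1}B^TBv$ satisfies*

$$\|y_*\|^2=\chi_{\nu_k}(\lambda_*),\qquad\|By_*\|^2=\psi_{\nu_k}(\lambda_*)\tag{3.1}$$

*and, with $g(t)=t/(t+\lambda_*)$,*

$$\|y-y_*\|\ge\inf\{\|f-g\|_{L^2(\nu_k)}:f\in\Phi(\lambda_1,\dots,\lambda_k)\}.\tag{3.2}$$

*Proof* By adding idle requests, we may suppose that each iteration has exactly $s$ solves and $r$ products. Let $Q_i$ be the product of the factors $t+\lambda$ for the solves among the first $i$ requests. The spaces $\mathcal F_i=\{P/Q_i:\deg P\le i\}$ are nested, and $\mathcal H_i=\mathcal F_i\times\mathbb R^i$ has dimension $2i+1$. During iteration $j$, we give $(f,z)\in\mathcal H_i$ the two squared norms

$$\int f^2\,d\nu_j+\|z\|^2\qquad\text{and}\qquad\int tf^2\,d\nu_j+\|z\|^2.$$

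We maintain linear maps $V,U:\mathcal H_i\to\mathbb R^n$ that are isometric for the first and second norm respectively, starting with $v=V(1,0)$. At the end of iteration $j$, both $f^2$ and $tf^2$ lie in $\Phi(\lambda_1,\dots,\lambda_j)$ for all $f\in\mathcal F_i$. The maps therefore remain isometric when $\nu_{j+1}$ replaces $\nu_j$.

Consider request $i$. If it involves $B$ or $(B^TB+\lambda I)^{-1}$, we extend $V$ isometrically to $\mathcal F_{i-1}\times\mathbb R^i$, choosing the image of the new coordinate vector so that the submitted vector lies in the range. If it involves $B^T$ or $(BB^T+\lambda I)^{-1}$, we do the same with $U$. We then extend both maps isometrically to $\mathcal H_i$, and reply according to the rules

$$BV(f,z)=U(f,z),\qquad B^TU(f,z)=V(tf,z),$$

$$(B^TB+\lambda I)^{-1}V(f,z)=V\Big(\frac f{t+\lambda},\frac z{1+\lambda}\Big),$$

$$(BB^T+\lambda I)^{-1}U(f,z)=U\Big(\frac f{t+\lambda},\frac z{1+\lambda}\Big).$$

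After all $N=k(s+r)$ requests, we treat $y$ as one more request, for $(B^TB+\lambda_*I)^{-1}y$, still using $\nu_k$. As $\dim\mathcal H_{N+1}=n$, both maps are now bijective, and we define $B=UV^{-1}$. Comparison of the two norms shows that its singular values lie in $[1,\kappa]$.

The first rule holds by definition. The second holds whenever $f,tf\in\mathcal F_{N+1}$, since its two sides have the same inner product with every $V(f',z')$. The last two follow by applying the first two to $f/(t+\lambda)$, noting that $tf/(t+\lambda)=f-\lambda f/(t+\lambda)$. Thus $B$ is consistent with every reply.

The same rules give $y_*=v-\lambda_*(B^TB+\lambda_*I)^{-1}v=V(g,0)$, and hence (3.1). Finally, $y=V(f,z)$ with $f\in\mathcal F_N\subset\Phi(\lambda_1,\dots,\lambda_k)$, which gives (3.2). □

### 3.2 Concealing the size of the root

During the first $J$ iterations we keep an interval within which mass may be moved without the method noticing. Lemma A.1 allows us to preserve this freedom on most of any interval that avoids the latest shift.

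Let $\beta=p-2$ for (1.3) and $\beta=0$ otherwise. Put $\eta=10^{-4}/(1+\beta)$ and $\eta_j=2^{j-J}\eta$ for $1\le j\le J$. With $C_1$ from Lemma A.1, define

$$\ell_J=\ln8,\qquad\ell_{j-1}=(2+6\gamma)\ell_j+4\ln(C_1/\eta_j).$$

Since $\sum_{i\ge0}2^{-i}\ln(2^iC_1/\eta)$ converges, $\ell_0\le C_2(2+6\gamma)^J$ for some $C_2=C_2(s,r,p)$. We choose

$$J=\lfloor\log_{2+6\gamma}((\ln\kappa)/C_2)\rfloor,\tag{3.3}$$

and suppose that $\kappa$ is so large that $J\ge1$.

We construct nested intervals $I_j=[T_je^{-\ell_j},T_je^{\ell_j}]$, starting from $T_0=e^{\ell_0}$, so that $I_0\subset[1,\kappa^2]$. When $\lambda_j$ is named, we split $I_{j-1}$ at $T_{j-1}$ and pick a half whose interior does not contain $\lambda_j$. Let $T_j$ be the geometric midpoint of this half.

Apply Lemma A.1 to the chosen half, with shift $\lambda_j$ and tolerance $\eta_je^{-2\gamma\ell_j}$. This supplies a map $\mathcal T_j$, a function $w_j$ and an inner interval $[a_j,a_j']$. On the logarithmic scale the latter has centre $\ln T_j$ and radius $(1+\gamma)\ell_j+\ln(C_1/\eta_j)$. It therefore contains $I_j$, and

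$$a_j\le\eta_je^{-\gamma\ell_j}\min I_j,\qquad a_j'\ge(\max I_j)/\eta_j.\tag{3.4}$$

Let $m_j=(\max I_j)^\gamma$. For a positive measure $\xi$ on $I_j$ with $\|\xi\|\le m_j$, define

$$\mathcal R_j\xi=\mathcal T_j\big(\xi+(m_j-\|\xi\|)\delta_{a_j}\big).$$

This is a positive measure on $I_{j-1}$ of mass $m_j\le m_{j-1}$, so the maps may be composed. We select

$$\nu_j=\mathcal R_1\cdots\mathcal R_j\xi,\qquad\text{with }\xi\text{ uniform on }[T_j,2T_j]\text{ and of mass }T_j^\gamma.$$

Any two measures in the range of $\mathcal R_1\cdots\mathcal R_j$ differ by $\mathcal T_1\cdots\mathcal T_j\zeta$ for some $\zeta$ of zero mass. By repeated use of Lemma A.1(ii), this difference is invisible to $(\lambda_1,\dots,\lambda_j)$. Our selections thus meet the requirements of Lemma 3.1.

Write $T=T_J$, $\mathcal T=\mathcal T_1\cdots\mathcal T_J$, $\nu[\xi]=\mathcal R_1\cdots\mathcal R_J\xi$ and $\bar t=\int t\,d\nu_1$.

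**Lemma 3.2** *Let $\xi$ be a positive measure on $[T,2T]$ of mass $T^\gamma$, and let $\lambda\in I_J$. Then*

$$|\chi_{\nu[\xi]}(\lambda)-\chi_\xi(\lambda)|\le4\eta T^\gamma.$$

*If $\gamma=0$, then also $\bar t\ge T/(2\eta)$ and $\bar t-2\lambda\le\psi_{\nu[\xi]}(\lambda)\le\bar t$.*

*Proof* The map $\mathcal R_j$ adds to its argument an atom at $a_j$ of mass at most $m_j$, and a signed measure of norm at most $\eta_je^{-2\gamma\ell_j}m_j$. The integrand defining $\chi$ is at most one everywhere, and at most $\eta_j^2e^{-2\gamma\ell_j}$ at $a_j$ by (3.4). Since $e^{-2\gamma\ell_j}m_j=(\min I_j)^\gamma\le T^\gamma$, the change in $\chi$ is at most $2\eta_jT^\gamma$. Summing over $j$ proves the first claim.

If $\gamma=0$, then $\nu[\xi]$ and $\mathcal T_1\delta_{a_1'}$ are probability measures whose differences from $\nu_1$ are invisible to $(\lambda_1)$. Both therefore have mean $\bar t$. Lemma A.1(i) and (3.4) give $\bar t\ge a_1'/2\ge T/(2\eta)$. The last claim follows from $0\le t-t^3/(t+\lambda)^2\le2\lambda$. □

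We shall see in Sect. 3.4 that, for suitable $\Delta$ or $\sigma$, each of our secular equations becomes

$$F_\xi(\lambda)\overset{\rm def}{=}\lambda^{-\gamma}\,\chi_{\nu[\xi]}(\lambda)\,\big(\psi_{\nu[\xi]}(\lambda)/\bar t\,\big)^\beta=\tfrac14.\tag{3.5}$$

### 3.3 Concealing the digits of the root

Dividing $t$ and all shifts by $T$, and all masses by $T^\gamma$, affects neither invisibility nor (3.5). In this section we use these units, so that $T=1$ and $\xi$ is a probability measure on $[1,2]$.

Then $\chi_\xi(\frac12)\ge\frac49$ and $\chi_\xi(4)\le\frac19$, and Lemma 3.2 gives $F_\xi(\frac12)>\frac14>F_\xi(4)$. As $F_\xi$ is strictly decreasing, (3.5) has a unique root $\lambda_*(\xi)\in[\frac12,4]$, which varies continuously along line segments of measures. Moreover,

$$|(\ln F_\xi)'(\lambda)|\le(\gamma+2+2\beta)/\lambda.\tag{3.6}$$

For a signed measure $\zeta$ on $[1,2]$ of zero mass, Lemma A.1(iii) gives

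$$h_\zeta(\lambda)\overset{\rm def}{=}\int\frac{d\mathcal T\zeta}{t+\lambda}=W(\lambda)\int\frac{d\zeta}{t+\lambda},\qquad W(\lambda)=\prod_{j=1}^J\frac1{w_j(-\lambda)}.\tag{3.7}$$

On the annulus $\frac18\le|\lambda|\le8$, the function $W$ is analytic and $|W-1|\le\frac12$. Cauchy's estimate then shows that $|W'/W|\le C$ on $[\frac12,4]$. These bounds do not depend on $J$, which is why the two terms in Theorem 1.1(ii) simply add.

Denote the remaining shifts by $\theta_j=\lambda_{J+j}$, and let

$$\epsilon_j=\exp(-K(\rho^j-1)),\qquad j\ge0,$$

where $K=K(s,r,p)$ is sufficiently large. The constants $C$ below do not depend on $K$. From (2.4),

$$\Pi_j\overset{\rm def}{=}\epsilon_j^{2s-1}\prod_{i<j}\epsilon_i^{2s}=\epsilon_{j+1}e^{K(\rho-1+2sj)}\ge e^{K(j+1)}\epsilon_{j+1}.\tag{3.8}$$

Since $\rho/2-1>\frac15$ and $\rho^{j-1}\ge j$, we also have

$$\sqrt{\epsilon_j}\le e^{-Kj/5}\epsilon_{j-1}\qquad(j\ge1).\tag{3.9}$$

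**Lemma 3.3** *Let $j\ge0$ and $\lambda_*\in[\frac12,4]$, and suppose that $|\lambda_*-\theta_i|\ge\epsilon_i$ for $1\le i\le j$. Then there are signed measures $\hat\zeta$ and $\zeta$ on $[1,2]$, invisible to $(\theta_1,\dots,\theta_j)$ and with densities of modulus at most $2^{-j-2}$, such that*

$$|h_{\hat\zeta}(\lambda_*)|\ge e^{K/2}\epsilon_{j+1}^2,\tag{3.10}$$

$$|h_\zeta'(\lambda_*)|\ge\max\big(e^{K/2}\epsilon_{j+1},\ 8|h_\zeta(\lambda_*)|\big).\tag{3.11}$$

*Proof* Let $P_D$ be the Legendre polynomial of degree $D=jd+2$ for $[1,2]$, with the usual normalisation, so that $|P_D|\le1$ there. Put

$$q(t)=\prod_{i=1}^j\Big(\frac{t+\theta_i}{2+\theta_i}\Big)^{2s},\qquad d\hat\zeta=2^{-j-2}q(t)P_D(t)\,dt.$$

Both $\hat\zeta$ and $\frac16(t+\lambda_*)\hat\zeta$ satisfy the density bound, and both are invisible by orthogonality.

Since $(q(t)-q(-\lambda))/(t+\lambda)$ is a polynomial in $t$ of degree less than $D$, Rodrigues' formula and (3.7) give $h_{\hat\zeta}(\lambda)=\pm q(-\lambda)E(\lambda)$, where

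$$E(\lambda)=2^{-j-2}\,W(\lambda)\int_1^2\frac{[(t-1)(2-t)]^D}{(t+\lambda)^{D+1}}\,dt.$$

On $[\frac12,4]$ we have $|E|\ge C^{-(j+1)}$ and $|E'/E|\le C(j+1)$. Also $|\theta_i-\lambda_*|/(2+\theta_i)\ge\frac17\min(1,|\theta_i-\lambda_*|)$. Writing $\delta=|\theta_j-\lambda_*|$, or $\delta=1$ if $j=0$, we deduce that

$$|h_{\hat\zeta}(\lambda_*)|\ge C^{-(j+1)}\min(1,\delta)^{2s}\prod_{i<j}\epsilon_i^{2s}.\tag{3.12}$$

This is at least $C^{-(j+1)}\epsilon_j\Pi_j$, and so (3.10) follows from (3.8).

Suppose first that $\delta\ge\sqrt{\epsilon_j}$. We take $\zeta=\frac16(t+\lambda_*)\hat\zeta$, for which $h_\zeta(\lambda)=\frac16(\lambda_*-\lambda)h_{\hat\zeta}(\lambda)$. Then $h_\zeta(\lambda_*)=0$. Since $\epsilon_j^s\ge\epsilon_j^{2s-1}$, (3.12) gives $|h_\zeta'(\lambda_*)|\ge C^{-(j+1)}\Pi_j$.

Suppose instead that $\delta<\sqrt{\epsilon_j}$, so that $j\ge1$. We take $\zeta=\hat\zeta$. By (3.9), for large $K$,

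$$\left|\frac{h_\zeta'(\lambda_*)}{h_\zeta(\lambda_*)}\right|\ge\frac{2s}\delta-\frac{2s(j-1)}{\epsilon_{j-1}}-C(j+1)\ge\frac1\delta\ge8.$$

As $\delta\ge\epsilon_j$, (3.12) again gives $|h_\zeta'(\lambda_*)|\ge C^{-(j+1)}\Pi_j$.

In both cases (3.11) follows from (3.8). □

We use these perturbations to keep the root away from each new shift.

**Lemma 3.4** *Let $\xi_0$ be the uniform probability measure on $[1,2]$. For each $j\ge1$, once $\theta_j$ has been named, we may select a probability measure $\xi_j$ on $[1,2]$, with density at least $\frac12$, so that $\xi_j-\xi_{j-1}$ is invisible to $(\theta_1,\dots,\theta_{j-1})$ and the following holds. If $\lambda_*=\lambda_*(\xi_j)$, $\nu=\nu[\xi_j]$ and $g=t/(t+\lambda_*)$, then*

$$\|f-g\|_{L^2(\nu)}\ge2\epsilon_{j+1}^2\|g\|_{L^2(\nu)}\quad\text{for all }f\in\Phi(\lambda_1,\dots,\lambda_{J+j}).\tag{3.13}$$

*Proof* We arrange inductively that the density of $\xi_i-\xi_{i-1}$ has modulus at most $2^{-i-1}$, and that

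$$|\lambda_*(\xi_i)-\theta_i|\ge2\epsilon_i,\qquad|\lambda_*(\xi_i)-\lambda_*(\xi_{i-1})|\le4\epsilon_i.\tag{3.14}$$

Suppose that this has been done for $1\le i\le j$, where $j\ge0$, and let $\lambda_*=\lambda_*(\xi_j)$. Then

$$|\lambda_*-\theta_i|\ge2\epsilon_i-4\sum_{l>i}\epsilon_l\ge\epsilon_i,$$

and so Lemma 3.3 supplies $\zeta$ and $\hat\zeta$.

Replacing $\xi_j$ by $\xi_j+\zeta$ changes $\nu$ by $\mathcal T\zeta$, which annihilates $1$ and $t$. Partial fractions show that $\chi_\nu$ changes by $-(\lambda^2h_\zeta)'$ and $\psi_\nu$ by $(\lambda^3h_\zeta)'$. Let $H=|h_\zeta'(\lambda_*)|$. By (3.11), at $\lambda_*$ the first change has modulus at least $H/8$, and the second at most $70H$.

For both measures, Lemma 3.2 gives $\chi_\nu(\lambda_*)\le2$ and, when $\beta>0$, $\psi_\nu(\lambda_*)\ge1/(4\eta)$. Thus $\ln F(\lambda_*)$ changes by at least

$$H/16-280\beta\eta H\ge H/32.$$

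By (3.6) and (3.11), the root moves by at least $e^{K/2}\epsilon_{j+1}/C\ge4\epsilon_{j+1}$. By continuity, there is a $\tau\in(0,1]$ for which $\lambda_*(\xi_j+\tau\zeta)$ and $\lambda_*(\xi_j)$ are exactly $4\epsilon_{j+1}$ apart. One of the two is at least $2\epsilon_{j+1}$ from $\theta_{j+1}$, and we let $\xi_{j+1}$ be the corresponding measure. This completes the induction.

It remains to prove (3.13). Both $\xi_j\pm\hat\zeta$ are probability measures, so $\nu\pm\mathcal T\hat\zeta\ge0$, that is, $|\mathcal T\hat\zeta|\le\nu$. Also $\|\mathcal T\hat\zeta\|\le\|\hat\zeta\|\le1$, because $\mathcal T$ preserves positivity and mass. By Lemma A.1(ii), $\mathcal T\hat\zeta$ annihilates $f$. The Cauchy–Schwarz inequality therefore gives

$$\lambda_*|h_{\hat\zeta}(\lambda_*)|=\Big|\int(f-g)\,d\mathcal T\hat\zeta\Big|\le\|f-g\|_{L^2(\nu)}.$$

The result follows from (3.10), since $\|g\|_{L^2(\nu)}^2=\chi_\nu(\lambda_*)\le2$. □

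### 3.4 Recovering a hard instance

*Proof of Theorem 1.1(ii)* We return to the original units, which does not affect (3.13). Let $J$ be given by (3.3), and let

$$L=\Big\lfloor\log_\rho\frac{\ln(1/\epsilon)}{2K}\Big\rfloor-1.$$

Then $\epsilon_{L+1}^2\ge\epsilon$, and $J,L\ge1$ when $\kappa$ and $1/\epsilon$ are large enough.

Consider any method that takes at most $J+L-2$ iterations, and pad it to exactly this number. We precede it by an iteration with shift zero that forms $b$ from $v$, using the following data.

| Problem | $A$ | $b$ | Parameter |
|---|---|---|---|
| (1.1) | $B$ | $Bv$ | $\Delta=\frac12$ |
| (1.2) | $B$ | $Bv$ | $\sigma=2^{p-2}$ |
| (1.3) | $B^T$ | $B^TBv$ | $\sigma=2\,\bar t^{\,-(p-2)/2}$ |

The value $\bar t$ depends only on $\nu_1$, and so is fixed before the given method starts. We also append an iteration that forms $Ax$ for the output $x$.

We reply to these $k=J+L$ iterations as in Lemma 3.1. The first $J$ measures are those of Sect. 3.2. The rest are $\nu_{J+j}=\nu[\xi_j]$ with $\xi_j$ from Lemma 3.4, and these are permitted by Lemma A.1(ii).

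Let $\lambda_*$ be the root of (3.5) for $\xi_L$. Set $y=x$ for (1.1) and (1.2), and $y=(b-Ax)/\lambda_*$ for (1.3). Let $B$ be the matrix that Lemma 3.1 then provides. Since the method is deterministic, it returns $x$ on the resulting instance.

For (1.1) and (1.2), we have $y_*=x(\lambda_*)$. For (1.3), we have $y_*=(b-Ax(\lambda_*))/\lambda_*$ and $By_*=x(\lambda_*)$. In each case (3.1) and (3.5) show that $\lambda_*$ solves (2.2), so that $x_*=x(\lambda_*)$. Finally, (3.1), (3.2) and (3.13) give

$$\|y-y_*\|\ge2\epsilon\|y_*\|>0.$$

This violates the first condition in (1.4) for (1.1) and (1.2), and the second for (1.3). Hence $\mathcal N(\kappa,\epsilon)\ge J+L-1$, which is the required bound. □

## 4 Comments and conclusions

The iteration (2.3) retains the monotone global convergence established in [5], and has R-order at least $s+\sqrt{s^2+1}$. With the starting procedure of Sect. 2.3, its worst-case iteration count for (1.1) and (1.3) is optimal in our model up to an additive constant. The hard instances are square and nonsingular, and their order is only $O(\log\log(\kappa/\epsilon))$.

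For (1.2) we have not determined the coefficient of $\log\log\kappa$. When $p=3$, for example, Theorem 1.1 places the base of the logarithm between 4 and 14.

The proof of Theorem 2.2 requires only that the $\alpha_k$ be non-negative and not all zero. It thus also covers the objective $\frac1q\|Ax-b\|^q+\frac\sigma p\|x\|^p$ with $1\le q\le2\le p$, whose exponents are $(p-2,\,2-q,\,q-1)$.

The product form (2.2) also answers a question left open in [5, Sect. 4.3]. The functions $u_1^{-1/2}$ and $u_2^{-1/2}$ are positive, increasing and concave [5, Lemmas 2.4 and 4.1], and hence so is their weighted geometric mean $(u_1^{p-2}u_2)^{-1/(2p-2)}$. The default Newton step proposed there for (1.3) therefore never passes the root from the left, and its safeguard is unnecessary in exact arithmetic.

Our lower bound does not cover randomised methods, negative or complex shifts, or methods that inspect the entries of $A$ or of its factors. Its constant depends on $s$ and $r$, so it does not conflict with methods that use one factorization for many solves, such as [1]. We report no numerical experiments, and the floating-point behaviour of the high-degree interpolants in (2.3) remains to be studied.

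## Appendix A

The construction below is in the spirit of one step of the Schur–Nevanlinna reduction for moment problems [9]. We need a version in which the measure changes very little, and we prove it directly.

**Lemma A.1** *There is a constant $C_1\ge1$, depending only on $d$, with the following property. Let $0<\eta\le\frac12$, $M=C_1/\eta$ and $0<t_-<t_+$. Suppose that $I=[Mt_-,t_+/M]$ is nonempty and that $\lambda\ge0$ does not lie in $(t_-,t_+)$. Then there are a rational function $w$, with $|w(t)-1|\le\eta$ for all complex $t$ such that $|t|\in I$, and a mass-preserving linear map $\mathcal T$ from signed measures on $I$ to signed measures on $[t_-,t_+]$, such that*

(i) *$\|\mathcal T\zeta-\zeta\|\le\eta\|\zeta\|$, and $\mathcal T\zeta\ge\frac12\zeta$ if $\zeta\ge0$;*

(ii) *if $\zeta$ is invisible to $\Lambda$, then $\mathcal T\zeta$ is invisible to $(\lambda,\Lambda)$;*

(iii) *if $\zeta$ has zero mass and $\theta\in I$, then*
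$$\int\frac{d\mathcal T\zeta}{t+\theta}=\frac1{w(-\theta)}\int\frac{d\zeta}{t+\theta}.$$

*Proof* All implied constants depend only on $d$, and we take $C_1$ large. We first choose $d$ nodes. If $\lambda\le t_-$, we use the *low* nodes $it_-$, $1\le i\le2s$, and the *high* nodes $t_+/i$, $1\le i\le d-2s$, and set

$$w_0(t)=(1+\lambda/t)^{-2s}\prod_{z\text{ low}}(1-z/t)\prod_{z\text{ high}}(1-t/z).$$

If $\lambda\ge t_+$, we use only high nodes $t_+/i$, $1\le i\le d$, and set

$$w_0(t)=(1+t/\lambda)^{-2s}\prod_{z}(1-t/z).$$

In either case $w_0=\Omega/(t+\lambda)^{2s}$, where $\Omega$ has degree $d$ and simple zeros at the nodes. Moreover, $w_0(t)=1+O(1/M)$ when $|t|\in I$.

Let $L_z$ be $w_0(t)z/(t-z)$ for a low node and $w_0(t)t/(t-z)$ for a high one, divided in each case by $zw_0'(z)$. Then $L_z\in\Phi(\lambda)$ equals one at $z$ and zero at the other nodes. The number $|zw_0'(z)|$ is the product of the moduli of the factors of $w_0$ that do not vanish at $z$. Counting multiplicity there are fewer than $2d$ of these, and each is at least $1/d$. Hence

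$$\vartheta\overset{\rm def}{=}\max_z\max_{t\in I}|L_z(t)/w_0(t)|=O(1/M).$$

Define

$$\mathcal T_0\zeta=\frac\zeta{w_0}+\sum_z\left[\int\Big(\vartheta-\frac{L_z}{w_0}\Big)d\zeta\right]\delta_z.$$

Then $\|\mathcal T_0\zeta-\zeta\|=O(1/M)\|\zeta\|$, and $\mathcal T_0\zeta\ge\zeta/w_0$ if $\zeta\ge0$.

Every $f\in\Phi(\lambda)$ may be written as $f=c_fw_0+\sum_zf(z)L_z$ for some scalar $c_f$. Consequently

$$\int f\,d\mathcal T_0\zeta=\Big(c_f+\vartheta\sum_zf(z)\Big)\zeta(I).\tag{A.1}$$

Taking $f=1$ shows that $\mathcal T_0$ multiplies mass by a constant $\bar c=1+O(1/M)$. We set $\mathcal T=\mathcal T_0/\bar c$ and $w=\bar c\,w_0$. For large $C_1$ this gives (i) and the bound on $w$.

If $\zeta$ has zero mass, (A.1) and the vanishing of $w$ at the nodes imply that

$$\int(f_0+wf_1)\,d\mathcal T\zeta=\int f_1\,d\zeta\tag{A.2}$$

for every $f_0\in\Phi(\lambda)$ and every continuous $f_1$ on $[t_-,t_+]$.

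For (ii), let $\Lambda=(\lambda_1,\dots,\lambda_j)$ and $Q=\prod_i(t+\lambda_i)^{2s}$. Any $f\in\Phi(\lambda,\Lambda)$ has the form $P/[(t+\lambda)^{2s}Q]$ with $\deg P\le(j+1)d$. Let $R$ be the polynomial of degree less than $d$ that interpolates $P/Q$ at the nodes. Then $P-RQ=\Omega\tilde P$ with $\deg\tilde P\le jd$. Hence $f=f_0+wf_1$, where

$$f_0=R/(t+\lambda)^{2s}\in\Phi(\lambda)\qquad\text{and}\qquad f_1=\tilde P/(\bar cQ)\in\Phi(\Lambda).$$

An invisible $\zeta$ has zero mass, and so (A.2) gives (ii).

For (iii), the function $f_0=[1-w(t)/w(-\theta)]/(t+\theta)$ belongs to $\Phi(\lambda)$, because its singularity at $-\theta$ is removable. The result is then (A.2) with $f_1=1/[w(-\theta)(t+\theta)]$. □
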